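# THE EXACT CONDITION FOR STRONG CONVERGENCE OF HALPERN'S ITERATION IN HILBERT SPACES, WITH AN INERTIAL ALGORITHM FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all weights $\{\alpha_n\}\subset[0,1]$ for which Halpern's iteration converges strongly to a fixed point for every nonexpansive mapping that has one in a Hilbert space. They are exactly the weights that work for the rotations of the plane. Explicitly, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and the sums $\sum\alpha_n\xi^n$ satisfy a cancellation condition at each point $\xi\ne1$ of the unit circle. The same condition is necessary and sufficient for an unaveraged inertial viscosity algorithm to solve every consistent split equilibrium and fixed point problem with infinitely many strict pseudo-contractions. For constant step size and resolvent parameters, this needs no further hypothesis on the weights. For a self-adaptive step size we assume a majorant condition, which holds if $\alpha_n=O(n^{-\vartheta})$ with $\vartheta>1/2$. We also show that the admissible weights do not form a Borel set, and we characterize the nonnegative row-finite summation methods for which Baillon's ergodic theorem holds.

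**Keywords.** Halpern iteration; Nonexpansive mapping; Nonlinear ergodic theorem; Split equilibrium problem; Viscosity method.

## 1. INTRODUCTION

All Hilbert spaces below are real, and $\mathbb C$ is regarded as the Euclidean plane. We write $\mathbb T$ for the unit circle and put $\mathbb T^*=\mathbb T\setminus\{1\}$. Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. The fixed point set of $T:C\to C$ is $\operatorname{Fix}(T)$. For a bifunction $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] has the solution set
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
Given bifunctions $F_1,F_2$ on $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem [2] asks for a point of
$$SEP(F_1,F_2)=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

The viscosity methods for these problems descend from the iteration
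$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge1, \tag{1.1}$$
introduced by Halpern [3] in 1967. Following him, call $\{\alpha_n\}\subset[0,1]$ *acceptable* if (1.1) converges strongly to the projection $P_{\operatorname{Fix}(T)}u$ for all $H$ and $C$, all $u,x_1\in C$, and all nonexpansive $T:C\to C$ with a fixed point. Halpern gave a sufficient condition for acceptability and showed that
$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty \tag{1.2}$$
are necessary.

Lions [4], Wittmann [5] and Xu [6] proved acceptability under (1.2) and a bound on consecutive differences. Their bounds are special cases of the condition of Cho, Kang and Zhou [7],
$$|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\eta_n,\qquad\sum_n|\eta_n|<\infty. \tag{1.3}$$
In 2009, addressing a problem of Reich [8], Suzuki [9] showed that (1.2) alone is not sufficient and strengthened the necessary condition. To our knowledge, the gap between the necessary and the sufficient conditions has remained open. It can be avoided by changing the algorithm: (1.2) suffices if $T$ is replaced by a proper convex combination of $T$ and $I$ [10, 11].

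The same issue arises for split equilibrium problems. In 2017, Zhang and Gui [12] required the weights and both resolvent parameters to have bounded variation. Alakoya, Owolabi and Mewomo [13] found this restrictive and asked for strong convergence under milder assumptions. Their inertial algorithm has a self-adaptive step size and ends with
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)\big[(1-\beta_n)z_n+\beta_nW_nz_n\big].$$
Here $z_n$ comes from the two resolvents and $W_n$ combines an infinite family of strict pseudo-contractions. Once again, averaging is what removes the variation conditions. The recent results of Sulaver [14, 15] also concern averaged or strongly quasi-nonexpansive operators. This leaves the following question.

*Which weights give strong convergence when the mapping is not averaged?*

We answer it in Hilbert spaces. Theorem 3.2 shows that $\{\alpha_n\}\subset[0,1]$ is acceptable if and only if it satisfies (1.2) and
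$$\lim_{l\to\infty}\ \sup\left\{\Big|\sum_{k=l}^n\alpha_k\xi^k\Big|:\ n\ge l,\ \sum_{k=l}^n\alpha_k\le1\right\}=0\quad\text{for each }\xi\in\mathbb T^*. \tag{R}$$
These conditions say precisely that (1.1) works for rotations of the plane. For example, one may give the anchor the weight $1/j$ at time $\lfloor j^{5/2}\rfloor$ and weight zero at all other times. The same weights at the times $2j$ are not acceptable.

We prove sufficiency directly for the algorithm of [13] with the averaging removed. The step size and resolvent parameters are either constant, or else the step size is self-adaptive and the weights satisfy the majorant condition in (C3)(b) below.

For linear mappings, a criterion of this kind follows from the spectral theorem, as in Blum and Eisenberg [16]. The form of (R) is that of the Kushner–Clark condition in stochastic approximation [17]. Averaging the nonexpansiveness inequality is a standard device of nonlinear ergodic theory [18, 19]. Our new step is in Lemmas 3.3 and 3.4. We show that weak limits of shifted averages of the iterates obey a linear spectral estimate, and we then use these limits as moving comparison points for the iterates themselves.

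## 2. PRELIMINARIES

**Definition 2.1.** A mapping $S:C\to C$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$
It is *nonexpansive* if this inequality holds with $k=0$, and *firmly nonexpansive* if it holds with $k=-1$.

**Assumption 2.1.** Our bifunctions satisfy, for all $x,y,z$ in their domain:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 20]). *For $r>0$ and $x\in H$, exactly one point $z=T_r^Fx\in C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and $\operatorname{Fix}(T_r^F)=EP(F)$ is closed and convex.*

If $z=T_{r'}^Fx$, the defining inequality gives $z=T_r^F\big(z+\frac r{r'}(x-z)\big)$. Hence
$$\|z-T_r^Fz\|\le\|x-z\|\qquad\text{whenever } z=T_{r'}^Fx,\ 0<r\le r'. \tag{2.1}$$

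**Definition 2.2.** Let $S_i:C\to C$ be $k_i$-strict pseudo-contractions with a common fixed point. For $t_i\in[k_i,1)$, the mapping $S_i'=t_iI+(1-t_i)S_i$ is nonexpansive and has the same fixed points as $S_i$ [21]. Let $0<\zeta_1\le1$ and $0<\zeta_i\le b<1$ for $i\ge2$. Put
$$U_{n,n+1}=I,\qquad U_{n,i}=\zeta_iS_i'U_{n,i+1}+(1-\zeta_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}.$$

Unlike [13], we allow $\zeta_1=1$, so $W_n$ need not be averaged.

**Lemma 2.2.** *The mappings $W_n$ converge pointwise to a nonexpansive $W:C\to C$ with $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(S_i)$. For $p$ in this set, $\|W_nx-Wx\|\le2b^n\|x-p\|$.*

*Proof.* For $N>n$,
$$\|W_Nx-W_nx\|\le\zeta_1\cdots\zeta_n\|U_{N,n+1}x-x\|\le2b^n\|x-p\|.$$
This gives the limit and the estimate. By Shimoji and Takahashi [22], $V=\lim_nU_{n,2}$ has fixed point set $\bigcap_{i\ge2}\operatorname{Fix}(S_i)$. Since $\zeta_2<1$, we have $\|Vx-p\|<\|x-p\|$ unless $Vx=x$. If $Wx=x$, then $x=S_1'Vx$, so $\|x-p\|\le\|Vx-p\|$. Therefore $Vx=x$ and $S_1'x=x$. The reverse inclusion is clear. ∎

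**Definition 2.3.** Let $\{\alpha_n\}\subset[0,1]$ satisfy (1.2). A *window* is a nonempty finite interval $J$ of positive integers with $\alpha(J):=\sum_{k\in J}\alpha_k\le1$. We write $J\to\infty$ for $\min J\to\infty$. A real sequence $\{c_k\}$ is

- *negligible* if $\sum_{k\in J}|c_k|\to0$ as $J\to\infty$;
- *thin* if $\{\alpha_kc_{k+t}\}_k$ is negligible for every integer $t\ge0$;
- *moderate* if $\sup_J\sum_{k\in J}c_k^2<\infty$.

Thus (R) says that $\sum_{k\in J}\alpha_k\xi^k\to0$ as $J\to\infty$. Absolutely summable sequences are negligible, as are those of order $o(\alpha_k)$ or $o(\alpha_{k+1})$.

**Lemma 2.3.** *Assume (1.2).*

1. *Shifts of moderate sequences are moderate, and moderate sequences are thin.*
2. *Let $\{d_k\}$ be bounded and $d_{k+1}\le d_k+c_k$, where $c_k\ge0$ and $\sup_J\sum_{k\in J}c_k<\infty$. Then $\{d_{k+1}-d_k\}$ is moderate.*

*Proof.* Singletons are windows, and $J+t$ is covered by $J$ and $t$ singletons. So shifts preserve boundedness of window sums of nonnegative terms. For moderate $\{c_k\}$,
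$$\sum_{k\in J}\alpha_k|c_{k+t}|\le\Big(\max_{k\in J}\alpha_k\Big)^{1/2}\Big(\sum_{k\in J}c_{k+t}^2\Big)^{1/2}\to0.$$
For (2), sum the inequality $|d_{k+1}-d_k|\le d_k-d_{k+1}+2c_k$ over $J$. ∎

**Lemma 2.4.** *Assume (1.2). Let $\kappa>0$, and let $\{a_n\}$ be bounded and nonnegative, with $a_{n+1}\le(1-\kappa\alpha_n)a_n+\alpha_nc_n$ for large $n$. If $\limsup_{J\to\infty}\sum_{k\in J}\alpha_kc_k\le0$, then $a_n\to0$.*

*Proof.* For large $n$, choose a window $[l,n]$ of weight at least $1/2$. Then $l\to\infty$ as $n\to\infty$. With $\pi_k=\prod_{i=k+1}^n(1-\kappa\alpha_i)$,
$$a_{n+1}\le e^{-\kappa/2}a_l+\sum_{k=l}^n\pi_k\alpha_kc_k.$$
Since $0\le\pi_l\le\dots\le\pi_n=1$, the last sum is a convex combination of the window sums $\sum_{k=i}^n\alpha_kc_k$, $l\le i\le n$. Hence $\limsup a_n\le e^{-\kappa/2}\limsup a_n$. ∎

## 3. MAIN RESULTS

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. Let $F_1,F_2$ satisfy Assumption 2.1, and let $W_n$ be as in Definition 2.2. Put
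$$K=SEP(F_1,F_2),\qquad\Omega=K\cap\bigcap_i\operatorname{Fix}(S_i)=K\cap\operatorname{Fix}(W),$$
and assume $\Omega\ne\emptyset$.

Let $D$ be a bounded self-adjoint operator on $H_1$ with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$. Let $f:H_1\to H_1$ be a $\rho$-contraction, and let $\gamma>0$ satisfy $\kappa:=\bar\gamma-\gamma\rho>0$. Since $D-\gamma f$ is Lipschitz and strongly monotone, there is a unique $\hat x\in\Omega$ with
$$\langle\gamma f(\hat x)-D\hat x,\,x-\hat x\rangle\le0\qquad(x\in\Omega). \tag{3.1}$$

We use the following control conditions.

- **(C1)** $\{\alpha_n\}\subset[0,1]$ satisfies (1.2) and (R).
- **(C2)** $\delta_n=\varepsilon_n\alpha_n$, where $0\le\varepsilon_n\to0$.
- **(C3)** One of the following holds.
  - (a) *Constant parameters:* $r_n=r>0$, $s_n=s>0$ and $\gamma_n=\lambda>0$, with $\lambda\|A\|^2\le1$.
  - (b) *Self-adaptive step size:* $r_n\ge r>0$, $s_n\ge s>0$, and $\gamma_n$ is given by (3.2) with $0<a\le\tau_n\le1$. In addition, there are numbers $\bar\alpha_n\ge\alpha_n$ such that $\{|\bar\alpha_{n+1}-\bar\alpha_n|+\bar\alpha_n^2\}$ is negligible.

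**Algorithm 3.1.**

**Step 0.** Take $x_0,x_1\in H_1$ and put $n=1$.

**Step 1.** Choose $\theta_n$ with $|\theta_n|\,\|x_n-x_{n-1}\|\le\delta_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $g_n=(T_{s_n}^{F_2}-I)Aw_n$. In case (C3)(b), put
$$\gamma_n=\tau_n\frac{\|g_n\|^2}{\|A^*g_n\|^2}\ \text{ if } g_n\ne0,\qquad\gamma_n=0\ \text{ otherwise.} \tag{3.2}$$

**Step 3.** Put $v_n=w_n+\gamma_nA^*g_n$ and $z_n=T_{r_n}^{F_1}v_n$.

**Step 4.** Put
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)W_nz_n.$$
Increase $n$ by one and go to Step 1.

**Remark 3.1.** The step size (3.2) is the one used in [13]; it goes back to López et al. [23]. Under (1.2), a majorant as in (C3)(b) exists in each of these cases:

- (1.3) holds, in which case $\bar\alpha_n=\alpha_n$ works;
- $\alpha_n=O(n^{-\vartheta})$ for some $\vartheta>1/2$;
- $\alpha_n$ lies between two positive multiples of a nonincreasing sequence.

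In case (b), the variation of $r_n$ and $s_n$ is unrestricted.

Lemmas 3.1, 3.2 and 3.4 assume (C1)–(C3). The letter $M$ denotes constants independent of the iteration index.

**Lemma 3.1.** *The algorithm is well defined, and $\{x_n\},\{w_n\},\{z_n\}$ are bounded. With $\sigma_n=(\gamma_n\|g_n\|^2+\|z_n-v_n\|^2)^{1/2}$, we have*
$$\|z_n-y\|^2\le\|w_n-y\|^2-\sigma_n^2\qquad(y\in K), \tag{3.3}$$
$$\|z_n-w_n\|+\|z_n-T_r^{F_1}z_n\|+\|Az_n-T_s^{F_2}Az_n\|\le M\sigma_n. \tag{3.4}$$

*Proof.* For $y\in K$, firm nonexpansiveness gives $\langle A^*g_n,w_n-y\rangle\le-\|g_n\|^2$. In particular, $A^*g_n\ne0$ when $g_n\ne0$. In both cases of (C3) we have $\gamma_n\|A^*g_n\|^2\le\|g_n\|^2$, so
$$\|v_n-y\|^2\le\|w_n-y\|^2-\gamma_n\|g_n\|^2,\qquad\|v_n-w_n\|\le\sigma_n.$$
Firm nonexpansiveness of $T_{r_n}^{F_1}$ now yields (3.3), and $\|z_n-w_n\|\le2\sigma_n$.

The step sizes are bounded away from zero when $g_n\neq0$, so $\|g_n\|\le M\sigma_n$. By (2.1), $\|z_n-T_r^{F_1}z_n\|\le\sigma_n$, and the point $y_n=Aw_n+g_n$ satisfies $\|y_n-T_s^{F_2}y_n\|\le\|g_n\|$. Since $\|Az_n-y_n\|\le M\sigma_n$ and $I-T_s^{F_2}$ is Lipschitz, (3.4) follows.

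For large $n$ we have $\|I-\alpha_nD\|\le1-\alpha_n\bar\gamma$. For such $n$ and $p\in\Omega$,
$$\|x_{n+1}-p\|\le(1-\kappa\alpha_n)\|x_n-p\|+\alpha_n\big(\|\gamma f(p)-Dp\|+\varepsilon_n\big).$$
Boundedness follows by induction. ∎

Put $e_n=\alpha_n+\alpha_{n+1}+b^n$ and $e(J)=\sum_{k\in J}e_k$. Then $e(J)$ is bounded over all windows. Step 4, (C2) and Lemma 2.2 give
$$\|w_{n+1}-Wz_n\|\le Me_n. \tag{3.5}$$
By (3.3) and (3.5), every bounded set $B\subset K$ has a constant $M_B$ such that
$$\|z_{n+1}-y\|^2\le\|Wz_n-y\|^2-\sigma_{n+1}^2+M_Be_n\qquad(y\in B,\ n\ge1). \tag{3.6}$$

**Lemma 3.2.** *The sequences $\{\sigma_k\}$ and $\{\|x_k-z_k\|\}$ are thin. For every $p\in\Omega$ and integer $h\ge1$, so are the three sequences*
$$\|z_{k+1}-Wz_k\|,\qquad\|z_{k+1}-p\|^2-\|z_k-p\|^2,\qquad\|z_{k+h+1}-z_{k+1}\|-\|z_{k+h}-z_k\|. \tag{3.7}$$

*Proof.* By (3.6),
$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-\sigma_{k+1}^2+Me_k.$$
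Summing over a window shows that the bounded sequence $\{\sigma_k\}$ is moderate. Lemma 2.3(2) shows that the second sequence in (3.7) is moderate. By (3.4) and (3.5), so are $\|x_k-z_k\|$ and $\|z_{k+1}-Wz_k\|$. All these sequences are therefore thin.

It remains to treat $d_{k+1}-d_k$, where $d_k=\|z_{k+h}-z_k\|$.

In case (C3)(a), we have $z_k=Gw_k$ with $G=T_r^{F_1}(I+\lambda A^*(T_s^{F_2}-I)A)$. This mapping is nonexpansive, because $I-T_s^{F_2}$ is firmly nonexpansive and $\lambda\|A\|^2\le1$. By (3.5), $d_{k+1}\le d_k+M(e_k+e_{k+h})$, and Lemma 2.3 applies.

In case (C3)(b), we have $d_{k+1}\le d_k+c_k$ with the moderate sequence
$$c_k=\|z_{k+1}-Wz_k\|+\|z_{k+h+1}-Wz_{k+h}\|.$$
Fix $t\ge0$. Partial summation and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_{k\in J}\alpha_k|d_{k+t+1}-d_{k+t}|&\le\sum_{k\in J}\bar\alpha_k(d_{k+t}-d_{k+t+1}+2c_{k+t})\\&\le M\Big(\bar\alpha_{\min J}+\sum_{k\in J}|\bar\alpha_{k+1}-\bar\alpha_k|+\Big(\sum_{k\in J}\bar\alpha_k^2\Big)^{1/2}\Big).\end{aligned}$$
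The right side tends to zero as $J\to\infty$. ∎

The next lemma does not refer to the algorithm. It extracts a linear estimate from a nonlinear sequence.

**Lemma 3.3.** *Let $K\subset C$ be closed convex subsets of a Hilbert space. Let $W:C\to C$ be nonexpansive with $\Omega=K\cap\operatorname{Fix}(W)\ne\emptyset$, and let $\{z_k\}\subset C$ be bounded. For each $j$, let $\mathbb E_j$ be an average over $k$ with finitely supported probability weights. Suppose that, for every integer $t\ge0$,*

1. *$\mathbb E_jz_{k+t}$ converges weakly to a point $m_t\in K$;*
2. *$\mathbb E_j|c_{k+t}|\to0$ for each sequence $\{c_k\}$ in (3.7), with any $p\in\Omega$ and $h\ge1$.*

*Then there are $q\in\Omega$ and a finite Borel measure $\nu$ on $\mathbb T^*$ such that*
$$\Big\|\sum_{t\ge0}\lambda_t(m_t-q)\Big\|^2\le\int_{\mathbb T^*}\Big|\sum_{t\ge0}\lambda_t\xi^t\Big|^2d\nu(\xi) \tag{3.8}$$
*for all finitely supported real $\{\lambda_t\}$. Moreover, the functions*
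$$\Phi_t(y)=\|y-m_t\|^2-\|q-m_t\|^2=\|y-q\|^2-2\langle y-q,m_t-q\rangle$$
*satisfy*
$$\Phi_{t+1}(Wy)\le\Phi_t(y)\qquad(y\in C,\ t\ge0). \tag{3.9}$$

*Proof.* Fix $p\in\Omega$. Along a subsequence, all the limits
$$\Gamma(t,t')=\lim_j\mathbb E_j\langle z_{k+t}-p,\,z_{k+t'}-p\rangle$$
exist. The kernel $\Gamma$ is symmetric and positive semidefinite. Hypothesis (2), boundedness and the identity
$$2\langle z_k-p,z_{k+h}-p\rangle=\|z_k-p\|^2+\|z_{k+h}-p\|^2-\|z_{k+h}-z_k\|^2$$
show that $\Gamma(t+1,t'+1)=\Gamma(t,t')$. By Herglotz's theorem, $\Gamma(t,t')=\int_{\mathbb T}\xi^{t-t'}d\mu$ for a finite positive measure $\mu$. Convexity and weak lower semicontinuity of the squared norm give
$$\Big\|\sum_t\lambda_t(m_t-p)\Big\|^2\le\lim_j\mathbb E_j\Big\|\sum_t\lambda_t(z_{k+t}-p)\Big\|^2=\int_{\mathbb T}\Big|\sum_t\lambda_t\xi^t\Big|^2d\mu. \tag{3.10}$$

The polynomials $P_L(\xi)=L^{-1}\sum_{t<L}\xi^t$ converge in $L^2(\mu)$ to the indicator of $\{1\}$. By (3.10), the means $L^{-1}\sum_{t<L}m_t$ form a Cauchy sequence. Call its limit $q$; then $q\in K$. Apply (3.10) to the coefficients of $\sum_t\lambda_t\xi^t-(\sum_t\lambda_t)P_L(\xi)$ and let $L\to\infty$. This proves (3.8), with $\nu$ the restriction of $\mu$ to $\mathbb T^*$.

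Now fix $y\in C$ and $p'\in\Omega$. Nonexpansiveness gives
$$\|Wy-z_{k+t+1}\|^2\le\|y-z_{k+t}\|^2+M\|z_{k+t+1}-Wz_{k+t}\|.$$
Subtract $\|p'-z_{k+t+1}\|^2$ on the left and $\|p'-z_{k+t}\|^2$ on the right. By (2), the averages of these two quantities differ by $o(1)$. The resulting differences of squares are continuous affine functions of $z_{k+t+1}$ and $z_{k+t}$. Averaging and passing to the limit, we obtain
$$\|Wy-m_{t+1}\|^2-\|p'-m_{t+1}\|^2\le\|y-m_t\|^2-\|p'-m_t\|^2. \tag{3.11}$$
Average (3.11) over $0\le t<L$ and let $L\to\infty$. This gives $\|Wy-q\|\le\|y-q\|$. The choice $y=q$ shows that $q\in\Omega$. We may therefore take $p'=q$ in (3.11), which is (3.9). ∎

We return to Algorithm 3.1. The following lemma is the only place in the convergence proof where (R) is used.

**Lemma 3.4.** *Let $J_j\to\infty$ be windows with $\alpha(J_j)\ge\omega>0$, and put $\mathbb E_jc_k=\alpha(J_j)^{-1}\sum_{k\in J_j}\alpha_kc_k$. Then every weak cluster point of $\{\mathbb E_jx_{k+1}\}_j$ belongs to $\Omega$.*

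*Proof.* Start from a subsequence converging to the given cluster point. By a diagonal argument, we may assume that $\mathbb E_jz_{k+t}\rightharpoonup m_t$ for all $t\ge0$. Every thin sequence satisfies $\mathbb E_j|c_{k+t}|\to0$. In particular, the cluster point is $m_1$, by Lemma 3.2.

We first check that $m_t\in K$. With $R=T_r^{F_1}$, (3.4) gives
$$\|Rm_t-z_{k+t}\|^2-\|m_t-z_{k+t}\|^2\le M\sigma_{k+t}.$$
The left side is affine in $z_{k+t}$, so averaging gives $\|Rm_t-m_t\|^2\le0$. The same argument with $T_s^{F_2}$ and $Az_{k+t}$ gives $Am_t\in EP(F_2)$.

Lemma 3.3 now supplies $q\in\Omega$, $\nu$ and $\Phi_t$. We shall prove that $m_1=q$.

Let $M_0$ be the constant in (3.6) for the bounded set $\{q,m_0,m_1,\dots\}$, and put $\phi_n=\|z_n-q\|^2$. Apply (3.6) with $y=q$ and with $y=m_{t+1}$, and use (3.9). For all $n\ge1$ and all $t\ge0$, we get
$$\phi_{n+1}\le\phi_n+M_0e_n,\qquad\Phi_{t+1}(z_{n+1})\le\Phi_t(z_n)+M_0e_n. \tag{3.12}$$

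Consider a window $P=\{l,\dots,N-1\}$ and $k\in P$. Iterating (3.12) gives
$$\phi_{k+1}\le\phi_l+M_0e(P),\qquad\Phi_{N-k}(z_N)\le\Phi_1(z_{k+1})+M_0e(P).$$
Put $\Delta(P)=\phi_l-\phi_N+2M_0e(P)$, which is nonnegative by (3.12). The last two inequalities yield
$$2\langle z_{k+1}-q,m_1-q\rangle\le\Delta(P)+2\langle z_N-q,m_{N-k}-q\rangle.$$
Multiply by $\alpha_k$ and sum over $P$. The vector $z_N-q$ does not depend on $k$, so (3.8) gives
$$2\sum_{k\in P}\alpha_k\langle z_{k+1}-q,m_1-q\rangle\le\alpha(P)\Delta(P)+M\Big(\int_{\mathbb T^*}\Big|\sum_{k\in P}\alpha_k\xi^k\Big|^2d\nu\Big)^{1/2}. \tag{3.13}$$
The integrand is at most one, and $\nu$ is fixed. By (R) and dominated convergence, the last term tends to zero as $P\to\infty$.

Fix an integer $L\ge1$. For large $j$ we have $\alpha_k\le1/L$ on $J_j$. Cutting whenever the accumulated weight reaches $1/L$ divides $J_j$ into at most $L+1$ consecutive windows $P$ with $\alpha(P)\le2/L$. Their numbers $\Delta(P)$ telescope:
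$$\sum_P\Delta(P)\le\sup_n\phi_n+2M_0e(J_j)\le M_1,$$
where $M_1$ is independent of $j$ and $L$. Sum (3.13) over these windows, divide by $\alpha(J_j)$, and let $j\to\infty$. The result is
$$\|m_1-q\|^2\le\frac{M_1}{\omega L}.$$
Since $L$ is arbitrary, $m_1=q\in\Omega$. ∎

**Theorem 3.1.** *Under the standing assumptions of this section and (C1)–(C3), the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the solution $\hat x\in\Omega$ of (3.1).*

*Proof.* Put $\hat u=\gamma f(\hat x)-D\hat x$ and $a_n=\|x_n-\hat x\|^2$. We have
$$x_{n+1}-\hat x=\big[\alpha_n\gamma(f(x_n)-f(\hat x))+(I-\alpha_nD)(W_nz_n-\hat x)\big]+\alpha_n\hat u.$$
For large $n$, the bracket has norm at most $(1-\kappa\alpha_n)\sqrt{a_n}+\delta_n$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
$$a_{n+1}\le(1-\kappa\alpha_n)a_n+\alpha_nc_n,\qquad c_n=2\langle\hat u,x_{n+1}-\hat x\rangle+M\varepsilon_n.$$

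Suppose that $\sum_{k\in J_j}\alpha_kc_k\ge\eta>0$ for some windows $J_j\to\infty$. Since $\{c_k\}$ is bounded, $\alpha(J_j)$ is bounded away from zero. By Lemma 3.4, $\mathbb E_jx_{k+1}\rightharpoonup q\in\Omega$ along a subsequence. Then
$$\eta\le\lim_j\mathbb E_jc_k=2\langle\hat u,q-\hat x\rangle\le0$$
by (3.1), a contradiction. Lemma 2.4 therefore gives $a_n\to0$. ∎

We can now characterize the acceptable sequences.

**Theorem 3.2.** *For an arbitrary sequence $\{\alpha_n\}\subset[0,1]$, the following are equivalent.*

1. *$\{\alpha_n\}$ is acceptable.*
2. *For every $\xi\in\mathbb T^*$, the complex sequence*
$$x_1=1,\qquad x_{n+1}=\alpha_n+(1-\alpha_n)\xi x_n \tag{3.14}$$
*converges to zero.*
3. *Conditions (1.2) and (R) hold.*

*Proof.* (1)⇒(2). Take $C=\mathbb C$, $Tx=\xi x$ and $u=1$.

(2)⇒(3). First, $\alpha_n=x_{n+1}-(1-\alpha_n)\xi x_n\to0$. Define $x_n$ by (3.14) for all $\xi\in\mathbb T$, and put $y_n(\xi)=\xi^{-n}x_n$. Then $y_n$ is continuous, $|y_n|\le1$, $y_n(1)=1$, and
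$$y_{n+1}-y_n=\alpha_n\xi^{-n-1}-\alpha_ny_n.$$
If $\sum\alpha_n<\infty$, then $y_n$ converges uniformly on $\mathbb T$. Its limit would be continuous, equal to one at $1$ and zero elsewhere, which is impossible. Hence (1.2) holds. Summing the last identity over a window gives
$$\Big|\sum_{k\in J}\alpha_k\xi^k\Big|\le3\sup_{k\ge\min J}|x_k|, \tag{3.15}$$
which proves (R).

(3)⇒(1). In Theorem 3.1, take
$$H_1=H_2=Q=H,\quad A=D=I,\quad F_1=F_2=0,\quad\gamma=1,\quad f\equiv u,\quad\theta_n=0.$$
Take also $S_1=T$, $S_i=I$ for $i\ge2$, $t_i=0$ and $\zeta_1=1$, and use (C3)(a) with $\lambda=1$. Then $z_n=x_n$ and $W_n=T$, so Algorithm 3.1 is (1.1), and $\hat x=P_{\operatorname{Fix}(T)}u$. ∎

**Corollary 3.1.** *Let $\{\alpha_n\}\subset[0,1]$. Algorithm 3.1 converges to a point of $\Omega$ for all data and parameters allowed by the standing assumptions, (C2) and (C3)(a) if and only if (C1) holds. Among weights that satisfy (1.2) and have a majorant as in (C3)(b), the same equivalence holds for the self-adaptive step size.*

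*Proof.* Sufficiency is Theorem 3.1. For the data in the last proof, $g_n=0$, so the step size plays no role. Both versions thus contain (3.14), and Theorem 3.2 gives necessity. ∎

**Remark 3.2.** Halpern worked with the unit ball and $u=0$. The characterization is the same in that setting. To realize (3.14) up to a similarity, compose a rotation about the point $1/2$ with the projection onto the unit disc, and start from $0$.

## 4. APPLICATIONS

### 4.1. New acceptable sequences

For $J=[l,n]$, partial summation gives
$$|1-\xi|\,\Big|\sum_{k\in J}\alpha_k\xi^k\Big|\le\alpha_l+\alpha_n+\sum_{k\in J}|\alpha_{k+1}-\alpha_k|.$$
So (1.2) and (1.3) imply (R), and we recover the Hilbert space results on (1.1) in [4–7]. By Cauchy's criterion, $\{\alpha_n\}\subset[0,1]$ is also acceptable whenever $\sum\alpha_n\xi^n$ converges on $\mathbb T^*$ and diverges at $1$. For weights of harmonic size, the criterion takes a simpler form.

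**Theorem 4.1.** *Let $n_1<n_2<\cdots$ be positive integers and let $0<c\le c_j\le1$. Put $\alpha_{n_j}=c_j/j$, and $\alpha_n=0$ for all other $n$. Then $\{\alpha_n\}$ is acceptable if and only if*
$$\frac1N\sum_{j=1}^Nc_j\xi^{n_j}\to0\qquad\text{for every }\xi\in\mathbb T^*. \tag{4.1}$$

*Proof.* Condition (1.2) is clear. Put $\chi_j=c_j\xi^{n_j}$ and $X_N=\sum_{j\le N}\chi_j$. A nonzero window sum in (R) has the form
$$\sum_{j=l}^N\frac{\chi_j}j=\frac{X_N}N-\frac{X_{l-1}}l+\sum_{j=l}^{N-1}\frac{X_j}{j(j+1)},\qquad\text{where }\sum_{j=l}^N\frac1j\le\frac1c.$$
Thus (4.1) implies (R).

Conversely, if $l\le N<2l$, then $[n_l,n_N]$ is a window, and partial summation gives
$$\Big|\sum_{j=l}^N\chi_j\Big|\le N\max_{l\le i\le N}\Big|\sum_{j=i}^N\frac{\chi_j}j\Big|. \tag{4.2}$$
Under (R), it follows that $X_N=X_{\lfloor N/2\rfloor}+o(N)$. The finite number $\limsup|X_N|/N$ is then at most half of itself, so it is zero. ∎

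### 4.2. No criterion of the classical type is exact

Conditions such as (1.2) and (1.3) involve countably many limits, series and inequalities, possibly with auxiliary sequences whose existence is assumed. Every such condition defines an analytic subset of $[0,1]^{\mathbb N}$, that is, a projection of a Borel set. The next theorem shows that none of them characterizes acceptability. It parallels the theorem of Ajtai and Kechris [24] on everywhere convergent Fourier series.

**Theorem 4.2.** *The acceptable sequences form a complete coanalytic subset of $[0,1]^{\mathbb N}$. In particular, this set is neither Borel nor analytic. The same holds for the acceptable sequences with $\frac1{3n}\le\alpha_n\le\frac1n$.*

*Proof.* The pairs $(\{\alpha_n\},\xi)$ for which (3.14) tends to zero form a Borel set. Both sets in the statement are therefore coanalytic by Theorem 3.2. The trees on $\mathbb N$ with no infinite branch form a complete coanalytic set [25, Theorem 27.1]. We reduce that set continuously to ours.

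For each finite sequence $s$ of positive integers, choose a real number $\omega_s$ and an integer $N_s\ge4$, and put
$$E_s=[\omega_s-N_s^{-1},\omega_s+N_s^{-1}],\qquad O_s=(\omega_s-N_s^{-1/2},\omega_s+N_s^{-1/2}).$$
We require that the $N_s$ be distinct powers of $4$, that $O_\emptyset\subset[1,2]$, and that the intervals $O_{s'}$ of the children $s'$ of $s$ be disjoint subsets of $E_s$. These choices can be made recursively. Reserve disjoint open subintervals of $E_s$ for the children, and take each $N_{s'}$ large enough.

The integer blocks $B_s=[N_s,2N_s)$ are disjoint. Given a tree $\mathcal T$, put $\alpha_n=c_n/n$, where
$$c_n=\tfrac23+\tfrac13\cos(n\omega_s)\ \text{ if } n\in B_s \text{ with } s\in\mathcal T,\qquad c_n=\tfrac23\ \text{ otherwise.}$$
Each $\alpha_n$ depends on at most one node, so this assignment is continuous.

If $s\in\mathcal T$ and $\omega\in E_s$, summing geometric series gives
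$$\Big|\sum_{n\in B_s}c_ne^{-in\omega}\Big|\ge\frac16\Big|\sum_{n\in B_s}e^{in(\omega_s-\omega)}\Big|-O(1)\ge\frac{\cos(1/2)}6N_s-O(1), \tag{4.3}$$
with absolute implied constants. If $\mathcal T$ has an infinite branch, the nested intervals $E_s$ along it have a common point $\omega$. Then (4.1) fails at $e^{-i\omega}$.

Suppose that $\mathcal T$ has no infinite branch, and let $0<|\omega|\le\pi$. The nodes $s\in\mathcal T$ with $|\omega|\in O_s$ form a chain, so there are finitely many. For every other $s\in\mathcal T$, the sum of $\cos(n\omega_s)e^{in\omega}$ over any subinterval of $B_s$ is $O(\sqrt{N_s})$. Since the $N_s$ are distinct powers of $4$, we get $\sum_{n\le N}c_ne^{in\omega}=O(\sqrt N)$. So (4.1) holds.

By Theorem 4.1, $\{\alpha_n\}$ is acceptable exactly when $\mathcal T$ has no infinite branch. ∎

### 4.3. The nonlinear ergodic theorem

Baillon [18] proved weak convergence of the Cesàro means of a bounded nonexpansive orbit in a Hilbert space. His theorem extends to strongly regular matrices [19, 26]. Lemma 3.3 gives the exact condition.

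**Theorem 4.3.** *Let $(a_{jk})_{j,k\ge1}$ be nonnegative, with each row finitely supported and of sum one. The following are equivalent.*

1. *For every nonexpansive $T:C\to C$ with a fixed point in a Hilbert space, and every $x\in C$, the means $\sum_ka_{jk}T^kx$ converge weakly to a fixed point.*
2. *$\sum_ka_{jk}\xi^k\to0$ for every $\xi\in\mathbb T^*$.*

*Proof.* Rotations give (1)⇒(2).

Assume (2). Taking Fourier coefficients and using dominated convergence, we get $a_{jk}\to0$ for each $k$. Put $z_k=T^kx$, and let $\mathbb E_j$ be the average with weights $a_{jk}$. With $W=T$ and $K=C$, the sequences in (3.7) tend to zero, because $\|z_k-p\|$ and $\|z_{k+h}-z_k\|$ are nonincreasing.

Let $m_0$ be a weak cluster point of $\mathbb E_jz_k$. Lemma 3.3 applies along a subsequence. With $\phi_k=\|z_k-q\|^2$, (3.9) gives, for $N\ge k$,
$$2\langle z_k-q,m_0-q\rangle\le\phi_k-\inf_n\phi_n+2\langle z_N-q,m_{N-k}-q\rangle.$$
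Take $N$ beyond the support of row $j$, apply $\mathbb E_j$, and let $j\to\infty$. By (3.8), (2) and dominated convergence, $m_0=q\in\operatorname{Fix}(T)$.

If $q,q'$ are two such cluster points, then $\langle z_k,q-q'\rangle$ converges, since $\|z_k-q\|$ and $\|z_k-q'\|$ do. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$. Hence $q=q'$. ∎

## 5. EXAMPLES

**Example 5.1 (Periodic weights).** On $\mathbb R$, let $S_1x=-2x$, the first mapping in [13, Example 5.1]. It is a $\frac13$-strict pseudo-contraction, and $t_1=\frac13$ gives $S_1'=-I$. Choose the other data as in the proof of Theorem 3.2, with $u=x_1=1$, and let
$$\alpha_n=\frac{2+(-1)^n}{3n}.$$
Then (1.2) holds, but (4.1) fails at $\xi=-1$. The numbers $y_n=(-1)^nx_n$ satisfy
$$y_{n+2}=\Big(1-\frac4{3n}\Big)y_n-\frac2{3n}+O(n^{-2}).$$
So $y_n\to-\frac12$, and $\{x_n\}$ has the cluster points $\pm\frac12$, although $\Omega=\{0\}$. Compare Suzuki [9].

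**Example 5.2 (Irregular and sparse weights).** Theorem 4.1 shows that the following weights are acceptable.

1. $\alpha_n=(2+\cos(\sqrt2\,\pi n^2))/(3n)$. Here (4.1) follows from Weyl's theorem on polynomial exponential sums.
2. Almost surely, $\alpha_n=c_n/n$ with independent, identically distributed $c_n\in[c,1]$, $c>0$. Hoeffding's inequality on a grid of $N^2$ points and the Borel–Cantelli lemma give (4.1) for all $\xi\in\mathbb T^*$ at once. Thus one null set serves for all mappings.
3. $\alpha_n=1/j$ if $n=\lfloor j^\beta\rfloor$, and $\alpha_n=0$ otherwise, where $\beta>1$ is not an integer. Condition (4.1) is a known property of these times [27].

In the third case, $|\alpha_{n+1}-\alpha_n|\ge\alpha_{n+1}$ for large $n$, so (1.3) fails. If the times $\lfloor j^\beta\rfloor$ are replaced by the even numbers, the primes or the squares, the weights are not acceptable: test (4.1) at $-1$, $-1$ and $i$, respectively. By Remark 3.1, the first two cases, and the third with $\beta<2$, may also be used with the self-adaptive step size.

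**Example 5.3 (No uniform residual bound).** In the proof of Theorem 4.2, take the tree consisting of the root and all its children. The resulting weights are acceptable. However, the residual $|x_n-\xi x_n|$ of (3.14) does not tend to zero uniformly over $\xi=e^{i\omega}$, $\omega\in[1,2]$. If it did, (3.15) and (4.2) would contradict (4.3) at $\omega=\omega_s$. Consequently, Theorem 3.2 cannot be proved by bounding $\|x_n-Tx_n\|$ only in terms of the weights and the diameter of $C$.

## 6. CONCLUSION

A sequence of weights in $[0,1]$ makes Halpern's iteration converge to a fixed point for all nonexpansive mappings with fixed points in Hilbert spaces exactly when it does so for plane rotations. The criterion consists of (1.2) and (R), and no Borel or analytic condition is equivalent to it. It also governs the unaveraged inertial algorithm for split equilibrium and fixed point problems, with a majorant condition in the self-adaptive case. We do not know whether that majorant condition can be removed. Our proof relies on the inner product, and it leaves open the corresponding problem in uniformly smooth Banach spaces.
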